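# A Sharp Limit for Decoupling $C^2$ Features beyond Mean, Variance and Skewness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two features of a signal are decoupled when their gradients are orthogonal. Sample mean, variance and skewness are mutually decoupled. Martínez-Enríquez, González and Portilla added a fourth such feature, the *orthokurtosis*, after which their exact construction stops. We determine how far any construction can go. A set of mutually decoupled $C^2$ features with nonzero gradients on an open subset of $\mathbb R^N$, $N\ge3$, that contains mean, variance and skewness has at most $3+\lfloor N/4\rfloor$ members. Permutation-invariant features attain this bound for every $N$, on all signals without repeated samples. If only mean and variance are prescribed, the maximum is $N$. We also prove that no non-constant $C^2$ feature can be added after the orthokurtosis, even locally, and that four is the limit when the added features must be permutation-invariant and analytic around the signal $(-1,0,\dots,0,1)$.

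## 1 Introduction

Signals are often summarized by a few global features, such as their sample moments. These features may depend on each other for purely algebraic reasons, whatever the source of the data. For instance, a large skewness forces a large kurtosis, so the two cannot be interpreted or adjusted separately.

Martínez-Enríquez, González and Portilla [1] proposed to remove this effect by constructing features with mutually orthogonal gradients. Applied to the raw moments, their nested normalization returns the mean, the variance, the skewness, and a new feature, the orthokurtosis. These four features have since been used for photo-realistic style transfer [2]. For higher orders, [1, Sec. 4.1.2] offers only approximate decoupling, on the grounds that the four gradients fail the Frobenius integrability condition.

That observation leaves open how many features can be decoupled. A failure of the Frobenius condition does not by itself exclude a further feature, as we show in Section 4.1. Moreover, another fourth feature could leave more room than the orthokurtosis. Counting dimensions only says that a signal with $N$ samples has at most $N$ decoupled features. If only mean and variance are prescribed, this number is reached by adding the $N-2$ spherical angles of the centered signal. We know of no earlier bound below $N$ when the skewness is also prescribed. Known obstructions to orthogonal coordinates, such as [3], concern complete systems on curved spaces.

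Here we show that, for $C^2$ features with nonzero gradients, the exact maximum is
$$3+\lfloor N/4\rfloor .$$
Thus the number of exactly decoupled features can grow linearly with $N$, but keeping the skewness costs about three quarters of the degrees of freedom. The upper bound is local, and assumes nothing about symmetry or about how the features are constructed.

The proof combines three ideas. The first is classical: the fields $1,x,x^2$ generate the Möbius maps, whose invariants are the cross-ratios (see, e.g., [4]). The same Riccati flow is used in [1] to remove the skewness. We show that it turns pairwise orthogonality into identities for all products of distinct gradients. Second, we study how the span of these products grows, in the spirit of the work of Mirandola and Zémor on products of linear codes [5]. Third, the one configuration that grows too slowly is excluded by a Lie bracket computation.

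Section 2 states the main result and derives the product identities. Section 3 proves the upper bound. Section 4 examines two choices for the added features, cross-ratios and the orthokurtosis, and Section 5 concludes. The bracket computation is in the Appendix.

## 2 Decoupling from the First Three Moments

### 2.1 Preliminary concepts

#### 2.1.1 Decoupled sets

A signal is a vector $\mathbf x\in\mathbb R^N$, and $\Omega$ denotes the set of signals with pairwise distinct samples. A *feature* is a real $C^2$ function on a nonempty open set $O\subset\mathbb R^N$. A set of features is *decoupled* on $O$ if their gradients are nonzero and mutually orthogonal at every point of $O$. We write $\hat f_1,\hat f_2,\hat f_3$ for the sample mean, variance and skewness.

**Theorem 2.1.** *Let $N\ge3$. A set of $C^2$ features that contains $\hat f_1,\hat f_2,\hat f_3$ and is decoupled on some nonempty open subset of $\mathbb R^N$ has at most $3+\lfloor N/4\rfloor$ members. There is a set of exactly this size, made of permutation-invariant features and containing $\hat f_1,\hat f_2,\hat f_3$, that is decoupled on all of $\Omega$.*

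#### 2.1.2 Pointwise products

Vectors are multiplied and divided entry by entry, and $\Sigma(y)$ is the sum of the entries of $y$. For subspaces $Y,Y'$, the span of all products is $YY'$. The *support* of a vector is the set of indices of its nonzero entries. The support of a set of vectors is the union of their supports.

We write $P_k$ for the real polynomials of degree at most $k$ in a variable $z$. A polynomial or rational function $p$ also stands for the vector $(p(x_i))_i$. The gradients of $\hat f_1,\hat f_2,\hat f_3$ are polynomials of degrees $0,1,2$, so they span $P_2$.

Fix an index set $I$ on which the samples are distinct. We will use three facts about subspaces $Y\subset\mathbb R^I$.

- **R1.** The space $P_k$ has dimension $\min(k+1,|I|)$ in $\mathbb R^I$. A nonzero vector orthogonal to it has at least $k+2$ nonzero entries.
- **R2.** If $P_kY\ne\mathbb R^{\operatorname{supp}Y}$, then $\dim Y<\dim P_1Y<\dots<\dim P_kY$.
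- **R3.** Suppose that $Y$ contains $\mathbf 1$ but no coordinate vector, that $\dim Y=e+1$, and that $\dim P_1Y=e+2$. Then $Y=P_e/B$ for some $B\in P_e$ with no zero among the samples in $I$.

R1 is polynomial interpolation. For R2, if $P_jY=P_{j+1}Y$, then this space is stable under multiplication by every polynomial, so it equals $\mathbb R^{\operatorname{supp}Y}$.

R3 is the real version of [5, Lemma 4.4]. To prove it, let $Y_k=\{y:P_ky\subset Y\}$. Then $Y_{k+1}$ is the kernel of the map $y\mapsto \mathbf x^{k+1}y$ from $Y_k$ to the line $P_1Y/Y$. Hence $Y_e$ contains some $y\neq0$. This vector has more than $e+1$ nonzero entries, because $P_ey$ contains no coordinate vector. So $P_ey=Y$, and $\mathbf 1=By$ for some $B\in P_e$.

### 2.2 The product identities

Consider features $g_1,\dots,g_m$ whose gradients $a_j=\nabla g_j$ are orthogonal to $P_2$ and to each other on $O$. For $S\subset\{1,\dots,m\}$ put $a^S=\prod_{j\in S}a_j$, with $a^\emptyset=\mathbf 1$. Because orthogonality holds on an open set, it has many further consequences.

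**Proposition 2.2.** *For every nonempty $S$,*
$$\Sigma(p\,a^S)=0\quad\text{on }O,\quad\text{for all }p\in P_{2|S|}.\tag{1}$$

*Proof.* We use the classical Poisson bracket argument. Let $y=\sum_jt_ja_j$, where the $t_j$ are commuting symbols with $t_j^2=0$. Then $y^k=k!\sum_{|S|=k}t^Sa^S$. Call a pair $(k,p)$ *null* if $\Sigma(py^k)=0$ on $O$. By hypothesis, $(2,1)$ is null, and so is $(1,p)$ for $p\in P_2$.

Let $(k,p)$ and $(l,q)$ be null. Differentiating the second identity with respect to $x_r$ gives
$$q'(x_r)y_r^l+l\sum_iq(x_i)y_i^{l-1}\partial_ry_i=0 .$$
Multiply by $kp(x_r)y_r^{k-1}$ and sum over $r$. Do the same with the two pairs exchanged, and subtract. The double sums cancel because $\partial_ry_i=\partial_iy_r$. Therefore
$$(k+l-1,\;kpq'-lp'q)\quad\text{is null.}$$

The pairs $(1,z^2)$ and $(2,z^j)$ give $(2,(j-4)z^{j+1})$. Starting from $j=0$, we obtain (1) for $|S|=2$.

Assume (1) for $|S|=l\ge2$. The pairs $(2,z^i)$ and $(l,z^j)$, with $0\le i\le4$ and $0\le j\le2l$, give $(l+1,(2j-li)z^{i+j-1})$. Each value of $i+j$ from $1$ to $2l+3$ arises from at least two choices of $(i,j)$, and $2j-li$ vanishes for at most one of them. This proves (1) for $|S|=l+1$. ∎

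Let $\gamma$ be a real Möbius map, applied to every sample, whose pole is not a sample. The features $g_j\circ\gamma^{-1}$ have gradients $a_j/\gamma'(\mathbf x)$ at $\gamma(\mathbf x)$. Since $(p\circ\gamma)/(\gamma')^k\in P_{2k}$ for $p\in P_{2k}$, they again satisfy (1). We call this a *Möbius change of variable*. For $\gamma$ close to the identity we have $g_j\circ\gamma=g_j$ locally, because $g_j$ is constant along the flows of $1,z,z^2$.

### 2.3 Motivating example: what a single point can tell

At a point of $\Omega$ where the $a_j$ are nonzero, the spaces $a_jP_2$ have dimension three, by R1. By (1), they are orthogonal to each other and to $\mathbf 1$. Hence $N\ge3m+1$.

The identities (1) at a single point give no more than this. Take $N=3m+1$ and $R(z)=\prod_i(z-x_i)$. Factor $R'=A_1\cdots A_m$ into real cubics, and put $a_j=1/A_j$. For nonempty $S$ and $p\in P_{2|S|}$, the vector $p\,a^S$ is a combination of the vectors $1/(\mathbf x-w)$ with $R'(w)=0$. Each of these has sum $-R'(w)/R(w)=0$, so (1) holds.

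To reach $N\ge4m$, we will show that any violation contains two gradients of essentially this form, and that no two features have such gradients on an open set.

## 3 The Upper Bound

### 3.1 Product spaces

Let $\{\hat f_1,\hat f_2,\hat f_3,g_1,\dots,g_m\}$ be decoupled on $O$. For a subfamily $F\subset\{a_1,\dots,a_m\}$ define, at each point,
$$M^0(F)=\sum_{\emptyset\ne S\subset F}P_{2|S|}\,a^S,\qquad M(F)=\mathbb R\mathbf 1+M^0(F).$$
We write $F+a$ and $F-a$ for adding and removing a member.

We shrink $O$ to a ball in $\Omega$ on which all the supports of the $a_j$ and all the dimensions $\dim M(F)$ are constant. This is possible because these dimensions, and the indicators of the nonzero entries, are bounded, integer-valued and lower semicontinuous. They are all constant near a point where their sum is largest.

Two members *overlap* if their supports meet. Connectedness of $F$ refers to the graph of overlaps. Proposition 2.2 and R1 give the following properties.

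- **M1.** Vectors in $M^0(F)$ have zero sum. Hence $\dim M(F)=1+\dim M^0(F)$, and for $F\neq\emptyset$ restriction to $\operatorname{supp}F$ is injective on $M(F)$.
- **M2.** If $a\notin F$, then $M(F+a)=M(F)+aP_2M(F)$ and $a\perp P_2M(F)$.
- **M3.** If the supports of $k$ members share an index, they share at least $2k+2$ indices.

### 3.2 Adding one feature

For $a\notin F$, let $\delta(a|F)=\dim M(F+a)-\dim M(F)$.

**Proposition 3.1.** *Let $I=\operatorname{supp}a$ and $Y=M(F)|_I$. Then*
$$\delta(a|F)\;\ge\;\dim(Y+aP_2Y)-\dim Y\;\ge\;\dim P_2Y+1-\dim Y\;\ge\;3.\tag{2}$$
*If $\delta(a|F)=3$, then $Y=P_e/B$ as in R3, with $\dim Y=e+1$ and $|I|\ge e+4$.*

*Proof.* The first inequality follows by restricting M2 to $I$. The space $aP_2Y$ has the same dimension as $P_2Y$. Its vectors have zero sum, so it does not contain $\mathbf 1\in Y$. This gives the second inequality. The third follows from R2, since $a\perp P_2Y$ implies $P_2Y\ne\mathbb R^I$.

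If equality holds throughout, then $\dim P_1Y=\dim Y+1$ and $|I|>\dim P_2Y=\dim Y+2$. Since $a\perp Y$, the space $Y$ contains no coordinate vector, and R3 applies. ∎

A feature that joins separate groups adds more dimensions.

**Proposition 3.2.** *If $F$ has $k\ge2$ connected components and $F+a$ is connected, then $\delta(a|F)\ge k+3$.*

*Proof.* Keep the notation of Proposition 3.1. For each component $F_j$, let $Y_j=M^0(F_j)|_I$. The supports $I_j$ of these spaces are disjoint, and $|I_j|\ge6$ by M3. Also $Y=\mathbb R\mathbf 1+\bigoplus_jY_j$.

Since $a\perp P_2Y_j$, R2 gives $\dim P_2Y_j\ge\dim Y_j+2$. Thus the subspace $W=\bigoplus_jP_2Y_j$ of $P_2Y$ has dimension at least $\dim Y-1+2k$. If $W\ne P_2Y$, then (2) gives $\delta(a|F)\ge2k+1\ge k+3$.

Suppose that $W=P_2Y$. Then $\mathbf 1_{I_j}P_2Y=P_2Y_j$, where $\mathbf 1_{I_j}$ is the indicator vector of $I_j$. Consider $V=\bigoplus_ja\mathbf 1_{I_j}P_2$, which has dimension $3k$. It lies in $aP_2M(F)$, because $\mathbf 1_{I_j}P_2\subset P_2Y_j$. It is orthogonal to $M(F)$, because $a\perp\mathbf 1_{I_j}P_2Y$. Hence $\delta(a|F)\ge3k\ge k+3$. ∎

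### 3.3 Rational gradients

A vector has *type $\mu$ on $I$* if it agrees on $I$ with a rational function $Z/A$, where $Z\in P_\mu$ and $A\in P_{\mu+2}$, that has no pole among those samples. The coefficients may depend on $\mathbf x$. Such a rational function is determined by its values at $2\mu+3$ points.

The vectors of Section 2.3 have type 1. The next result excludes them, and is proved in the Appendix.

**Proposition 3.3.** *Two distinct members with the same support $I$ cannot both have type 1 on $I$ at every point of $O$.*

### 3.4 Four samples per feature

**Proposition 3.4.** *Every nonempty connected family $F$ satisfies $\dim M(F)\ge4|F|$.*

*Proof.* Let $F$ be a counterexample of the smallest size $r$. By (2), $r\ge2$. Since dimensions and supports are constant, all of the following steps hold at every point of $O$.

**Step 1: removing one member.** Suppose that $F-a$ has $k\ge2$ components $F_j$. Their supports are disjoint, so minimality gives
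$$\dim M(F-a)\ge1+\sum_j(4|F_j|-1)=4r-3-k.$$
Proposition 3.2 then gives $\dim M(F)\ge4r$, a contradiction. Hence $F-a$ is connected for every $a\in F$. Minimality and (2) now force
$$\dim M(F-a)=4r-4,\qquad\delta(a|F-a)=3.\tag{3}$$

**Step 2: removing two members.** Call a pair $a,c$ of distinct members *removable* if they overlap and $F-a-c$ is connected or empty. For such a pair, let $I=\operatorname{supp}a$. We claim that $c$ has type 2 on $I$, and type 1 if $r=2$.

By (3) and Proposition 3.1, $Y=M(F-a)|_I$ equals $P_e/B$, with $|I|\ge e+4$. Let $Y^-=M(F-a-c)|_I$. If $p/B\in Y^-$ with $p\in P_e$, then M2 gives $P_2\,cp\subset P_e$ on $I$. Since $|I|>e+2$, this implies
$$cp\in P_{e-2}\quad\text{on }I.\tag{4}$$
In particular, $\mathbf 1\in Y^-$ gives $c=Q/B$ on $I$, with $0\ne Q\in P_{e-2}$. If $r=2$, then $e\le3$ and $c$ has type 1. If $e\le4$, then $c$ has type 2.

Suppose that $e>4$, so $r\geq3$. By minimality, $\dim M(F-a-c)\ge4r-8$. Hence $Y^-$ has codimension at most 4 in $Y$, and $\dim Y^-\ge e-3$.

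Put $W=\mathbb R\mathbf 1+cP_2\subset\mathbb R^I$. The space $P_{e-2}W$ is the image of $(p,q)\mapsto cp-q$ on $P_e\times P_{e-2}$. By (4), the kernel of this map has dimension at least $e-3$. Therefore
$$\dim P_{e-2}W\le2e-(e-3)=e+3<|I|.$$
By R2, $\dim P_2W\le e+3-(e-4)=7$. As $P_4\times P_2$ has dimension 8, it contains a nonzero pair $(C,Z)$ with $cC=Z$ on $I$, and necessarily $C\ne0$. The polynomial $CQ-ZB$ has degree at most $e+2$ and vanishes on $I$, so it is zero. Thus $Q/B=Z/C$, which proves the claim.

**Step 3: a removable pair has equal supports.** Let $\rho$ be the nonzero rational function found in Step 2, and let $J=\operatorname{supp}c$. As $\rho$ has at most two zeros, $|I\setminus J|\le2$.

If $r=2$, then $|I\cap J|\ge6$ by M3. If $r\ge3$, then $a$ overlaps a third member, because $F-c$ is connected. This overlap has at least six indices, so it meets $J$, and M3 gives $|I\cap J|\ge8$. In both cases $\rho$ is determined by the samples and the entries of $c$ on $I\cap J$.

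Suppose that $i\in I\setminus J$. The feature with gradient $c$ does not depend on $x_i$ in the ball $O$. Varying $x_i$ alone therefore changes neither $c$ nor $\rho$. But $\rho(x_i)=c_i=0$ for a whole interval of values of $x_i$, which is impossible. So $I\subset J$, and by symmetry $I=J$.

**Step 4: all supports are equal.** For $r=2$ this is Step 3. For $r\ge3$, choose an overlapping pair $a,c$ and a component $G$ of $F-a-c$ so that $|G|$ is as large as possible.

Suppose that $F-a-c$ has another component $G'$. Since $F-c$ and $F-a$ are connected, $a$ overlaps a member of $G$, and $c$ overlaps some $b\in G'$. Then $G+a$ lies in one component of $F-b-c$, contrary to our choice. So $a,c$ is removable, and both have the same support $I$.

If some member had another support, then by connectedness one such member $b$ would overlap $a$. The family $F-b$ is connected. It stays connected when $a$ is removed, because $c$ has the same support as $a$. So $a,b$ would be removable, contradicting Step 3.

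Thus all members have support $I$. Every pair is then removable, and every member has type 2 on $I$.

**Step 5: every member has type 1.** Write $a=Z/A$ in lowest terms, and suppose that $\deg Z=2$ or $\deg A=4$. For $k\ge2$, the map $(u,v)\mapsto Zu+Av$ on $P_{k+2}\times P_k$ has kernel $(A,-Z)P_{k-2}$. Counting dimensions gives
$$ZP_{k+2}+AP_k=P_{k+4}.\tag{5}$$

Let $Y=M(F-a)|_I=P_e/B$. By M1 and (3), $e=\dim M^0(F-a)=4r-5\ge3$. By (5), $Y+aP_2Y=P_{e+4}/(AB)$. This space has dimension $e+4$ by (2) and (3), so R1 forces $|I|=e+4$.

Now $M^0(F-a)=P_2K$, where
$$K=\sum_{\emptyset\ne S\subset F-a}P_{2|S|-2}\,a^S .$$
By (1), $K$ is orthogonal to $P_2+aP_4$, which equals $P_6/A$ on $I$ by (5). Hence $M^0(F-a)$ is orthogonal to the five-dimensional space $P_4/A$. This gives $e\le|I|-5=e-1$, a contradiction.

So $F$ has at least two members with the same support, both of type 1 throughout $O$. This contradicts Proposition 3.3. ∎

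*Proof of the upper bound in Theorem 2.1.* By Proposition 3.4 and M1, each connected component $F$ of $\{a_1,\dots,a_m\}$ has $|\operatorname{supp}F|\ge4|F|$. Different components have disjoint supports, so $N\ge4m$. ∎

## 4 Two Study Cases

### 4.1 Cross-ratios: attaining the bound

Let $m=\lfloor N/4\rfloor$, and sort the samples of $\mathbf x\in\Omega$ as $x_{(1)}<\dots<x_{(N)}$. For $j=1,\dots,m$, put
$$(s_1,s_2,s_3,s_4)=\big(x_{(j)},\,x_{(m+j)},\,x_{(N+1-m-j)},\,x_{(N+1-j)}\big),$$
$$\kappa_j(\mathbf x)=\log\frac{(s_2-s_1)(s_4-s_3)}{(s_3-s_2)(s_4-s_1)} .$$
These features are permutation-invariant and analytic on $\Omega$. They measure tail weight. For a symmetric quadruple $(-T,-t,t,T)$, $\kappa_j$ is an increasing function of $T/t$, a ratio of interquantile ranges of the kind used in [6].

**Proposition 4.1.** *The set $\{\hat f_1,\hat f_2,\hat f_3,\kappa_1,\dots,\kappa_m\}$ is decoupled on $\Omega$.*

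*Proof.* The variance is invariant under translations, and the skewness under translations and dilations. So the first three gradients are mutually orthogonal, and they are nonzero by R1.

Along the field $v_0+v_1z+v_2z^2$, the derivative of $\log|s_k-s_l|$ is $v_1+v_2(s_k+s_l)$. These terms cancel in $\kappa_j$, so $\nabla\kappa_j\perp P_2$. The gradients $\nabla\kappa_j$ have disjoint supports, and they are nonzero because $\partial\kappa_j/\partial s_2>0$. ∎

This completes the proof of Theorem 2.1.

The example also shows that the Frobenius condition is not necessary for adding one more feature. Let $N\ge8$ and $a=\nabla\kappa_1$. Differentiating $\Sigma(\mathbf x^2a)=0$ shows that the Lie bracket $[\mathbf x^2,a]$ equals $-4\mathbf xa$. This vector is not in $P_2+\mathbb Ra$. Indeed, its $P_2$ part would vanish at $N-4$ samples and so be zero, and $\mathbf xa$ is not a multiple of $a$. Thus $\hat f_1,\hat f_2,\hat f_3,\kappa_1$ fail the condition, and yet $\kappa_2$ can be added.

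### 4.2 The orthokurtosis

#### 4.2.1 No fifth feature

We recall the definition in [1, Sec. 4.1.1]. For $\mathbf x\in\Omega$ with mean $\bar x$, consider the maps
$$\gamma_t(z)=\frac{z-\bar x}{1-t(z-\bar x)}$$
that have no pole in $[\min\mathbf x,\max\mathbf x]$. The skewness of $\gamma_t(\mathbf x)$ has positive derivative in $t$, because $\nabla\hat f_3\cdot\mathbf x^2>0$ whenever a signal takes at least three values. It changes sign, because one sample goes to $-\infty$ or $+\infty$ at the two ends of the range of $t$. So it vanishes at a unique $t_0$. The orthokurtosis $\hat f_4(\mathbf x)$ is the kurtosis of $\gamma_{t_0}(\mathbf x)$.

This function is analytic, by the implicit function theorem. It is invariant under every increasing Möbius map with no pole in $[\min\mathbf x,\max\mathbf x]$, since each such map is some $\gamma_t$ followed by an increasing affine map.

**Proposition 4.2.** *Let $N\ge4$, and let $h$ be $C^2$ on a connected open set $O\subset\Omega$. If $\nabla h$ is orthogonal to the gradients of $\hat f_1,\dots,\hat f_4$ on $O$, then $h$ is constant.*

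*Proof.* A Möbius change of variable that preserves $\hat f_4$ moves any given point of $O$ to the hypersurface $\mathcal R=\{\hat f_3=0\}$. So it suffices to prove that $\nabla h=0$ on $\mathcal R\cap O$.

On $\mathcal R$, $\hat f_4$ equals the kurtosis, so their gradients differ by a multiple of $\nabla\hat f_3$. Hence $a=\nabla\hat f_4$ is a polynomial of degree exactly three there. By Proposition 2.2, $\nabla h$ is orthogonal on $\mathcal R$ to $P_2+aP_4=P_7$.

Choose smooth functions $c_k$ so that the fields $X_k=\mathbf x^k-c_k(\mathbf x)\mathbf x^2$ are orthogonal to $\nabla\hat f_3$. Suppose that $\nabla h\perp P_k$ on $\mathcal R\cap O$ for some $k\ge7$. Then $X_3$ and $X_{k-1}$ are tangent to $\mathcal R$ and annihilate $h|_{\mathcal R}$. So does their bracket, which equals $(k-4)\mathbf x^{k+1}$ modulo $P_k$. By induction, $\nabla h$ is orthogonal to every $P_k$, and R1 gives $\nabla h=0$. ∎

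#### 4.2.2 Regularity at repeated samples

The features $\kappa_j$ rely on sorting, and we have defined them only away from repeated samples. The orthokurtosis remains analytic around $\mathbf x^0=(-1,0,\dots,0,1)$, again by the implicit function theorem. Among symmetric features with this regularity, the count of four in [1] cannot be improved.

**Proposition 4.3.** *Let $N\ge4$. Let $g,h$ be real-analytic on a ball centered at $\mathbf x^0$ and invariant under permutations of $x_2,\dots,x_{N-1}$. If their gradients are orthogonal to $P_2$ and to each other on a nonempty open subset of the ball, then $g$ or $h$ is constant.*

*Proof.* By analyticity, the orthogonality relations hold on the whole ball, and hence so does (1). Suppose that neither function is constant. By local affine invariance, neither is constant on the slice $x_1=-1$, $x_N=1$. Let $G,H$ be the lowest non-constant homogeneous terms of their Taylor series on this slice.

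Apply (1) with $p=z^2(1-z^2)$, which vanishes at $x_1$ and $x_N$. The terms of lowest degree give
$$\sum_{i=2}^{N-1}(x_i\partial_iG)(x_i\partial_iH)=0 .$$
Let $\mathbf x^\alpha$ and $\mathbf x^\beta$ be the leading monomials of $G$ and $H$ in the lexicographic order with $x_2$ first. The coefficient of $\mathbf x^{\alpha+\beta}$ on the left is a nonzero multiple of $\sum_i\alpha_i\beta_i$. By symmetry, $\alpha_2>0$ and $\beta_2>0$, so this coefficient is nonzero, a contradiction. ∎

### 4.3 A summary of the limits

Table 1 collects the results.

**Table 1.** Largest size of a set of $C^2$ features decoupled on some open subset of $\mathbb R^N$, for $N\ge4$.

| Prescribed features | Further condition on added features | Largest size | See |
|---|---|---|---|
| Mean, variance | None | $N$ | Section 1 |
| Mean, variance, skewness | None | $3+\lfloor N/4\rfloor$ | Theorem 2.1 |
| Mean, variance, skewness | Permutation-invariant, analytic on a ball around $\mathbf x^0$ that contains the open set | $4$ | Proposition 4.3 |
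| Mean, variance, skewness, orthokurtosis | None | $4$ | Proposition 4.2 |

## 5 Conclusions and Future Work

Once mean, variance and skewness are kept, each further decoupled $C^2$ feature requires four samples, and four are enough. The choice of the fourth feature decides whether this room can be used: a cross-ratio allows the maximum, whereas the orthokurtosis allows no further feature.

We have not classified the sets that attain the bound. In particular, we do not know whether two added features can ever have overlapping gradient supports. Our proofs use second derivatives, and we make no claim about features that are only $C^1$. The practical value of the features $\kappa_j$ for regression or classification remains to be tested.

## Appendix: Proof of Proposition 3.3

Suppose that $a=\nabla g$ and $b=\nabla h$ have support $I$ and type 1 throughout the ball $O$. Both features depend only on the samples in $I$, so we work in $\mathbb R^n$, where $n=|I|\ge6$. We construct a hypersurface, find explicit fields tangent to it, and show that their brackets cannot all be tangent.

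### A.1 A distinguished hypersurface

Write $a=\ell/A$, with $\ell\in P_1$ and $A\in P_3$. We cannot have $a=1/Q$ with $Q\in P_2$, since then $\Sigma(Qa)=n\ne0$. So $\ell$ and $A$ are coprime, and $\deg\ell=1$ or $\deg A=3$. The same holds for $b$.

If $(A_1,\ell_1)\in P_3\times P_1$ solves the linear system $aA_1=\ell_1$, then $\ell A_1-\ell_1A\in P_4$ vanishes at $n$ points. Hence $(A_1,\ell_1)$ is a scalar multiple of $(A,\ell)$. The system therefore has constant rank, and $(A,\ell)$ can locally be chosen as a $C^1$ function of $\mathbf x$.

Let $z_0(\mathbf x)$ be the zero of $\ell$, with $z_0=\infty$ if $\ell$ is constant. It is not a sample, because $a$ has no zero entry. A Möbius change of variable with $\gamma^{-1}(z)=(c_1z+c_2)/(c_3z+c_4)$ replaces $\ell$ and $A$, up to constants, by
$$(c_3z+c_4)\,\ell\circ\gamma^{-1}\quad\text{and}\quad(c_3z+c_4)^3A\circ\gamma^{-1}.$$
So it preserves type 1 and moves $z_0$ to $\gamma(z_0)$. We may thus assume that $z_0=\infty$ at a base point. We work near that point and normalize $\ell=1-\tau(\mathbf x)z$.

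Local invariance of $g$ under $z\mapsto z/(1-tz)$ gives $\tau(\mathbf x/(1-t\mathbf x))=\tau(\mathbf x)-t$. Hence $\nabla\tau\neq0$, and $\mathcal H=\{\tau=0\}$ is a $C^1$ hypersurface.

On $\mathcal H$ we have $a=1/A$ with $\deg A=3$. Write $b=\tilde\ell/B$. By (1), the functional $p\mapsto\Sigma(p/(AB))$ vanishes on $BP_2+\tilde\ell AP_2+\tilde\ell P_4$. If $\deg\tilde\ell=1$, this space is $BP_2+\tilde\ell P_5=P_6$. That is impossible, since the functional takes the value $n$ at $AB$. So we may write $b=1/B$, with $\deg B=3$.

Let $R$ be a nonzero multiple of $\prod_i(z-x_i)$. The quotient $(A(z)-A(x))/(z-x)$ is quadratic in $x$, so $a\perp P_2$ gives
$$\frac{R'(z)}{R(z)}=A(z)\sum_i\frac1{(z-x_i)A(x_i)} .$$
Thus $A$ divides $R'$, and similarly so does $B$. The roots of $R'$ are real and simple. If $A$ and $B$ had a common root $w$, then (1) with $p=AB/(z-w)^2$ would give $\sum_i(x_i-w)^{-2}=0$. Therefore $A$ and $B$ are coprime, $n\ge7$, and
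$$R'=ABC,\qquad\deg C=n-7 .\tag{6}$$

### A.2 Tangent fields

Write $A=\sum_{k=0}^3\alpha_k(\mathbf x)z^k$. Differentiating $a_i=(1-\tau x_i)/A(x_i)$ at a point of $\mathcal H$ gives
$$\nabla^2g=D-UV^T .$$
Here $D$ is diagonal, $V$ has columns $\nabla\tau,\nabla\alpha_0,\dots,\nabla\alpha_3$, and $U$ has columns $\mathbf x/A,\ \mathbf 1/A^2,\dots,\mathbf x^3/A^2$. The columns of $U$ are a basis of $P_4/A^2$.

Symmetry of the Hessian gives $UV^T=VU^T$. So, as in Cartan's lemma, $U^T\xi=0$ implies $V^T\xi=0$. In particular, every vector orthogonal to $P_4/A^2$ is tangent to $\mathcal H$.

The roots and the leading coefficient of $R$ are local coordinates on the space of polynomials $P_n$. Leaving the leading coefficient free, we now regard $\mathcal H$ as a hypersurface in $P_n$. We rescale $A$ and $B$ to be monic. Since the roots of $R'$ are simple, the factors in (6) extend to analytic functions of $R$ near the base point.

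A variation $\dot R$ moves the roots with velocity $\xi_i=-\dot R(x_i)/R'(x_i)$. Recall that $\sum_iu(x_i)/R'(x_i)=0$ for $u\in P_{n-2}$. Hence, for $\dot R=A^2p$ with $p\in P_{n-6}$, the velocity $\xi$ is orthogonal to $P_4/A^2$. Applying the same argument to $h$ gives tangent vectors to the hypersurface defined by $h$. That hypersurface is $\mathcal H$, because the argument of A.1 is symmetric in $g$ and $h$. So the analytic fields
$$X_p=A^2p,\qquad Y_q=B^2q,\qquad p,q\in P_{n-6},$$
are tangent to $\mathcal H$. So are $R'$ and $zR'$, because translations and dilations fix $z_0=\infty$.

The flows of these fields preserve the $C^1$ hypersurface $\mathcal H$. Indeed, integral curves exist inside $\mathcal H$ by Peano's theorem, and are unique in $P_n$. Consequently the brackets $[X_p,Y_q]$ are also tangent to $\mathcal H$.

### A.3 The bracket computation

If $n\ge11$, coprimality gives $A^2P_{n-6}+B^2P_{n-6}=P_n$, which cannot be tangent to a hypersurface. So $7\le n\le10$. In this range the sum is direct and has codimension $11-n$.

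Write $\operatorname{Res}_A$ for the sum of the residues at the roots of $A$, and similarly for $B$. We will repeatedly use that the residues of a rational function sum to zero when it is $O(z^{-2})$ at infinity. For $E\in P_{10-n}$, define
$$\lambda_E(f)=\operatorname{Res}_A\frac{fE}{A^2B^2}=-\operatorname{Res}_B\frac{fE}{A^2B^2},\qquad f\in P_n .$$
This functional annihilates all the $X_p$ and $Y_q$. It is zero only if $A^2$ divides $E$, that is, only if $E=0$. By counting dimensions, the tangent space of $\mathcal H$ at any given point is $\ker\lambda_E$ for some $E\ne0$.

We need the following observation. For $G\in P_3$,
$$\operatorname{Res}_A\frac{vG}{AB}=0\ \text{ for all }v\in P_1\quad\Longrightarrow\quad G\in\operatorname{span}(A,B).\tag{7}$$
Indeed, over the three roots $w$ of $A$, the vector $G(w)/(A'(w)B(w))$ is orthogonal to $P_1$, so it equals $\alpha/A'(w)$ for some constant $\alpha$. Then $A$ divides $G-\alpha B$. If the residue vanishes for all $v\in P_2$, the same vector is zero, and $A$ divides $G$.

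Applying (7) to $\lambda_E(R')=\lambda_E(zR')=0$ gives
$$CE\in\operatorname{span}(A,B).\tag{8}$$

Next, $[X_p,Y_q]=2Bq\dot B-2Ap\dot A$, where $\dot B$ is the derivative of $B$ along $X_p$ and $\dot A$ is the derivative of $A$ along $Y_q$. Differentiating (6) gives
$$\dot B=\frac{2A'p+Ap'}{C}\ \text{ at the roots of }B,\qquad\dot A=\frac{2B'q+Bq'}{C}\ \text{ at the roots of }A.\tag{9}$$
Thus $\lambda_E([X_p,Y_q])=0$ reads
$$\operatorname{Res}_B\left[\Big(\frac{2A'p}{A}+p'\Big)\frac{qE}{ABC}\right]+\operatorname{Res}_A\left[\Big(\frac{2B'q}{B}+q'\Big)\frac{pE}{ABC}\right]=0 .\tag{10}$$
Subtracting the same equation with $p$ and $q$ exchanged, we obtain
$$\operatorname{Res}_B\frac{uE}{ABC}=\operatorname{Res}_A\frac{uE}{ABC},\qquad u=p'q-pq' .$$
These polynomials $u$ span $P_{2n-14}$, as one sees by taking monomials for $p$ and $q$. We may therefore take $u=Cv$ with $v\in P_{n-7}$. Since $\deg vE\le3$, the two sides then also sum to zero. Hence
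$$\operatorname{Res}_A\frac{vE}{AB}=0\quad\text{for all }v\in P_{n-7}.\tag{11}$$

*Cases $n=9,10$.* By (11), $A$ divides $E$. Since $\deg E\le1$, this contradicts $E\ne0$.

*Case $n=8$.* By (7), (8) and (11), both $E$ and $CE$ lie in $\operatorname{span}(A,B)$. As $\deg C=1$, this span equals $EP_1$. So $E$ has degree two and divides both $A$ and $B$, contradicting coprimality.

*Case $n=7$.* Now $C$ is a nonzero constant, and (8) gives $E=\alpha B+\beta A$. In (10) we have $p,q\in P_1$. The terms containing $p'$ and $q'$ are multiples of $\operatorname{Res}_B(p'q/B)$ and $\operatorname{Res}_A(pq'/A)$, which vanish. What remains is
$$0=\beta\operatorname{Res}_B\frac{A'pq}{AB}+\alpha\operatorname{Res}_A\frac{B'pq}{AB}=\operatorname{Res}_A\frac{(\alpha B'-\beta A')pq}{AB}.$$
The products $pq$ span $P_2$, so $A$ divides $\alpha B'-\beta A'$. That polynomial has degree at most two, so it is zero. Since $A$ and $B$ are monic and $E\ne0$, we get $\alpha=\beta\ne0$ and $A'=B'$.

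This identity holds at every point of $\mathcal H$ near the base point, so we may differentiate it along $X_1=A^2$. Along this field the variation of $R'$ is $2AA'$, which vanishes at the roots of $A$. Hence $A$ does not change. By (9), the derivative of $B$ is $2A'/C$, since both have degree at most two and they agree at the three roots of $B$. Differentiating $A'=B'$ thus gives $A''=0$, which is impossible for a cubic.

Every case is contradictory, and Proposition 3.3 follows. ∎

## References

[1] E. Martínez-Enríquez, M. M. González and J. Portilla, "Deterministic decoupling of global features and its application to data analysis," arXiv:2207.02132, 2022.

[2] T. D. Canham, A. Martín, M. Bertalmío and J. Portilla, "Using decoupled features for photo-realistic style transfer," arXiv:2212.02953, 2022.

[3] P. Gauduchon and A. Moroianu, "Non-existence of orthogonal coordinates on the complex and quaternionic projective spaces," arXiv:1907.05882, 2019.

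[4] S. A. Marvel, R. E. Mirollo and S. H. Strogatz, "Identical phase oscillators with global sinusoidal coupling evolve by Möbius group action," *Chaos*, vol. 19, 043104, 2009.

[5] D. Mirandola and G. Zémor, "Critical pairs for the product Singleton bound," arXiv:1501.06419, 2015.

[6] E. L. Crow and M. M. Siddiqui, "Robust estimation of location," *J. Amer. Statist. Assoc.*, vol. 62, pp. 353–389, 1967.
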